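\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}

\newcommand{\p}{\bm{\mu}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\sB}{\mathbf{s}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rquad}{\rho_{\mathrm{quad}}}
\newcommand{\pow}[1]{\|#1\|_{\mathrm{pow}}}

\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{From random to arbitrary switching: the best constant in the error
bound for quadratically stable Generalized Linear Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models of Generalized Linear Switched Systems (GLSS) are identified under
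random switching and then used under arbitrary switching. We determine how
much accuracy can be lost in between. Consider two stationary GLSSs of total
dimension $n$, both quadratically stable with rate $r<1$. We prove that the
worst-case $\ell_2$ gain of the difference of their deterministic components
is at most an explicit constant $\Gamma_n$ times their root mean square output
error under a normalized white input and admissible random switching. The
constant depends only on $n$, $r$ and one number describing the experiment,
and minimality is not needed. For i.i.d.\ switching the constant is optimal,
no identification algorithm can avoid it, and it is smallest exactly for the
D-optimal switching laws. A bound with a larger constant, still exponential
in $n$, holds if only the joint spectral radii are at most $r$. For bounded
i.i.d.\ switching, and for systems and predictors that are stable under
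arbitrary switching, we also bound the error in the noise channel of the
innovation form.
\end{abstract}

\section{Introduction}
\label{sect:intro}
Following Rouphael, Mejari, Petreczky and Belkoura \cite{RMPB}, a stochastic
\emph{Generalized Linear Switched System (GLSS)} is given by
\begin{equation}
\label{eq:glss}
\mathbf{S}\left\{
\begin{aligned}
&\xb(t+1)=\sum_{\sigma=1}^{n_\mu}
 \big(A_\sigma\xb(t)+B_\sigma\ub(t)+K_\sigma\vb(t)\big)\p_\sigma(t)\\
&\yb(t)=C\xb(t)+D\ub(t)+F\vb(t),\quad t\in\mathbb{Z}.
\end{aligned}\right.
\end{equation}
Here $\xb(t)\in\mathbb{R}^{n_x}$ is the state, $\ub$ the input, $\yb$ the
output, $\vb$ the noise and $\p(t)\in\mathbb{R}^{n_\mu}$ the switching.
Switched systems arise when $\p(t)$ is a standard unit vector, and affine
linear parameter-varying (LPV) systems arise when $\p_1=1$.

\textbf{Context and motivation:}
An identification experiment tests a model against one random input and one
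random switching process. Afterwards the model is used with all inputs and
all switching signals taking values in some set $\M$. The realization theory
of \cite{RMPB} is meant to connect the two situations. It splits the output
into a deterministic and a stochastic component, constructs an innovation
form, and gives conditions under which two systems in innovation form with
\emph{equal} outputs are isomorphic.

In practice the outputs are never equal. The introduction of \cite{RMPB}
argues informally that approximately equal outputs should lead to
approximately equal behavior, but no estimate is given. This suggests the
following question. \emph{If the root mean square error in the experiment is
$\varepsilon$, how large can the error be under the worst input and the worst
switching signal?}

It is not clear that the answer is of order $\varepsilon$ uniformly over
systems. A switching pattern of length $k$ is exponentially rare in the
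experiment, while a worst-case signal can be arbitrarily long. Moreover, the
natural argument, which first shows that the system matrices are close,
degenerates near non-minimal systems.

\textbf{Contribution:}
Let $p_\sigma$ be the weights of the random switching; for i.i.d.\ modes they
are the mode probabilities. Put
$\kappa=\max_{m\in\M}\sum_\sigma m_\sigma^2/p_\sigma$ and suppose that
$\kappa>1$. Consider two stationary GLSSs of total dimension $n$ that are
quadratically stable on $\M$ with rate $r<1$, and let the input of the
experiment be a normalized white noise. We show that the worst-case $\ell_2$
gain of the difference of their deterministic components is at most
$\Gamma_n\varepsilon$, where
\begin{equation}
\label{eq:intro}
\Gamma_n^2=\frac{\kappa\gamma^{2n}-1}{\kappa-1},\qquad
\gamma=\frac{\kappa-r}{\sqrt{\kappa}\,(1-r)}
\end{equation}
(Theorem \ref{thm:quad} and Corollary \ref{cor:det}). No minimality is
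assumed, and neither Hankel singular values nor the conditioning of a Lyapunov
matrix enter the bound.

For i.i.d.\ switching, $\Gamma_n$ is the best constant for all values of the
parameters. It follows that the i.i.d.\ experiments on $\M$ with the best
guarantee are exactly the D-optimal designs (Corollary \ref{cor:design}). It
also follows that, under Gaussian input and output noise, every algorithm has
worst-case error at least $\Gamma_{2n_x}/(3\sqrt N)$ after $N$ samples, with
probability at least $1/4$, on some system of dimension $n_x$
(Corollary \ref{cor:lower}).

Quadratic stability can be weakened to a bound $r$ on the joint spectral
radius. The constant then becomes $(2(\sqrt\kappa+1)/(1-r))^n$
(Theorem \ref{thm:jsr}). Finally, we treat the noise channel. For bounded
i.i.d.\ switching, and assuming that the systems and their predictors are
stable under arbitrary switching, we turn the informal statement of
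\cite{RMPB} into a Lipschitz estimate (Theorem \ref{thm:innov}).

\textbf{Related work:}
The framework goes back to \cite{PV}. For i.i.d.\ switching, exact uniqueness
of minimal innovation forms was completed in \cite{RMPB2}. Finite-sample bounds
on the system matrices are given in \cite{RPD}; they assume minimality and rely
on inverting a Hankel submatrix. The error between LPV models that agree for
frozen scheduling is bounded in \cite{APM}, in terms of how slowly the
scheduling varies.

The closest estimate we know is due to Redmann \cite{Redmann}. For
continuous-time bilinear systems, he bounds the output error by the
$\mathcal{H}_2$ error times the exponential of the energy of the modulating
signal. For persistent switching, a factor of this kind grows exponentially
with the time horizon. The Cauchy--Schwarz step in Lemma \ref{lem:norm} below
is a discrete counterpart of his argument, and by itself it only gives a factor
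$\kappa^{t/2}$. Our results replace the horizon by the dimension.

For linear time-invariant (LTI) systems, sharp bounds of the
$\mathcal{H}_\infty$ norm by the $\mathcal{H}_2$ norm in terms of the poles are
known \cite{DAG,IAAG,BZ}. They correspond to $\kappa=1$. For a constant
switching signal and scalar input and output, our inequality is a classical
growth estimate of Bernstein--Walsh type for rational functions \cite{Walsh},
and our extremal example is the reproducing kernel familiar from that theory.
These arguments need a transfer function. The new point is that, under
quadratic stability, \emph{time-varying switching does not increase the
constant}. Exponential lower bounds for learning the matrices of LTI systems
appear in \cite{TP}, whereas Corollary \ref{cor:lower} concerns the
input-output map.

The proof of Theorem \ref{thm:quad} uses Peetre's $K$-functional
\cite{BL}, in the quadratic form that underlies the interpolation of Hilbert
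norms \cite{Donoghue}. Lemma \ref{lem:peak} is related in spirit to Bochi's
inequality \cite{Bochi} and its explicit version \cite{Breuillard}. These bound
matrix products of one fixed length in terms of a norm and the joint spectral
radius; we need to bound the accumulated effect of products of all lengths.

\section{Preliminaries}
\label{sect:prelim}
This section lists the facts from \cite{RMPB,PV} that we use, and then defines
the two norms to be compared.

\textbf{Words and matrices:}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and
$\preceq$ for the semidefinite order. Let $\Sigma=\{1,\ldots,n_\mu\}$, let
$\Sigma^*$ be the set of words over $\Sigma$, and let $\Sigma^+$ be the set of
nonempty words. For $w=\sigma_1\cdots\sigma_k$ put $|w|=k$,
$A_w=A_{\sigma_k}\cdots A_{\sigma_1}$ and
$p_w=p_{\sigma_1}\cdots p_{\sigma_k}$, with the usual convention for empty
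products. For $m\in\mathbb{R}^{n_\mu}$ put
$A(m)=\sum_\sigma m_\sigma A_\sigma$, and similarly for other families of
matrices. For a process $\sB$ and $w=\sigma_1\cdots\sigma_k\in\Sigma^+$, put
\[
\z^{\sB}_w(t)=p_w^{-1/2}\,\sB(t-k)\,
\p_{\sigma_1}(t-k)\cdots\p_{\sigma_k}(t-1).
\]
We call $\{A_\sigma\}$ \emph{mean-square stable} if
$\sum_\sigma p_\sigma A_\sigma\otimes A_\sigma$ has spectral radius below one.
Equivalently, $\sum_{|w|=k}p_wA_wA_w^T\to0$ as $k\to\infty$, and the
convergence is then exponential.

\textbf{Admissible switching, white noise and stationary GLSSs:}
The process $\p$ is always assumed admissible. Full definitions are in
\cite[Definitions 1--5]{RMPB}; only the following properties are needed.

\textbf{(P1)} An admissible $\p$ comes with weights $p_\sigma>0$ and a set
$\mathcal{E}\subseteq\Sigma\times\Sigma$. Let $L$ be the set of nonempty words
in which all pairs of consecutive letters lie in $\mathcal{E}$. Then
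$\z_w^{\sB}=0$ for $w\notin L$. We call $\p$ \emph{unconstrained} if
$\mathcal{E}=\Sigma\times\Sigma$. In that case
\begin{equation}
\label{eq:uncon}
E[\p(t)\p(t)^T\mid \p(k),k<t]=\mathrm{diag}(p_1,\ldots,p_{n_\mu}).
\end{equation}
An i.i.d.\ process satisfying \eqref{eq:uncon} and $\alpha^T\p(t)=1$ for some
fixed vector $\alpha$ is admissible and unconstrained. This is the meaning of
``i.i.d.\ switching'' in this paper; it covers i.i.d.\ modes and i.i.d.\ LPV
scheduling. Markov chains give admissible processes with one letter per
transition, $p_\sigma$ being the transition probability.

\textbf{(P2)} If $\sB$ is a white noise w.r.t.\ $\p$, then the vectors
$\sB(t)$ and $\z_w^{\sB}(t)$, $w\in\Sigma^+$, have zero mean and are pairwise
uncorrelated, and their covariances do not depend on $t$. For $\sigma w\in L$,
the covariance of $\z^{\sB}_{\sigma w}(t)$ equals the covariance
$Q_\sigma^{\sB}$ of $\z^{\sB}_\sigma(t)$. We call $\sB$ \emph{$q$-exciting},
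$q>0$, if $E[\sB(t)\sB(t)^T]\succeq qI$ and $Q^{\sB}_\sigma\succeq qI$ for all
$\sigma$.

\textbf{(P3)} In a \emph{stationary GLSS (sGLSS)} of $(\yb,\ub,\p)$, the pair
$(\ub,\vb)$ is a white noise w.r.t.\ $\p$, the family $\{A_\sigma\}$ is
mean-square stable, and $A_wB_\sigma=0$ for $\sigma w\notin L$. We also require
$E[\vb(t)\ub(t)^T]=0$ and $E[\z_\sigma^{\vb}(t)\z_\sigma^{\ub}(t)^T]=0$, as is
done in the proof of \cite[Theorem 1]{RMPB}. By that theorem,
$\yb=\yb^d+\yb^s$, where
\begin{equation}
\label{eq:yd}
\yb^d(t)=D\ub(t)+\sum_{\sigma\in\Sigma,\,w\in\Sigma^*}
\sqrt{p_{\sigma w}}\,CA_wB_\sigma\z^{\ub}_{\sigma w}(t)
\end{equation}
and $\yb^s$ is the same series with $F,K_\sigma,\vb$ in place of
$D,B_\sigma,\ub$. The \emph{deterministic component} $\yb^d(t)$ is the
orthogonal projection of $\yb(t)$ onto the closed span of the entries of
$\ub(t)$ and $\z^{\ub}_w(t)$, $w\in\Sigma^+$.

\textbf{(P4)} An sGLSS is in \emph{innovation form} if $F=I$ and $\vb$ is the
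innovation $\eb$. Here $\eb(t)$ is $\yb(t)$ minus its orthogonal projection
onto the closed span of the entries of $\ub(t)$, $\z_w^{\ub}(t)$ and
$\z_w^{\yb}(t)$, $w\in\Sigma^+$.

\textbf{Deterministic systems and their norms:}
Fix a compact set $\M\subset\mathbb{R}^{n_\mu}$ of switching values and put
\[
\kappa=\max_{m\in\M}\sum_{\sigma\in\Sigma}\frac{m_\sigma^2}{p_\sigma}.
\]
We assume $\kappa\ge1$ throughout. If $\p$ is unconstrained and takes values
in $\M$, then \eqref{eq:uncon} gives $\kappa\ge n_\mu$. If $\M$ is the set of
standard unit vectors, then $\kappa=1/\min_\sigma p_\sigma$.

A \emph{deterministic GLSS (dGLSS)} is a tuple
$G=(\{A_\sigma,B_\sigma\},C,D)$. For each switching signal
$\mu:\mathbb{N}\to\M$ it defines a map $u\mapsto y$ by $x(0)=0$ and
\[
\begin{aligned}
x(t+1)&=A(\mu(t))x(t)+B(\mu(t))u(t),\\
y(t)&=Cx(t)+Du(t).
\end{aligned}
\]
Sums, compositions and inverses of dGLSSs refer to these maps, with the same
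switching signal in all factors. The \emph{input channel} of \eqref{eq:glss}
is $G=(\{A_\sigma,B_\sigma\},C,D)$, and its \emph{noise channel} is
$H=(\{A_\sigma,K_\sigma\},C,F)$.

\begin{Definition}[Worst-case and experimental norms]
The \emph{worst-case gain} $\|G\|_{\M}$ is the supremum of
$\|y\|_{\ell_2}/\|u\|_{\ell_2}$ over all nonzero $u\in\ell_2$ and all
$\mu:\mathbb{N}\to\M$. If $\{A_\sigma\}$ is mean-square stable, we put
\[
W=\sum_{\sigma\in\Sigma,\,w\in\Sigma^*}
p_{\sigma w}A_wB_\sigma B_\sigma^TA_w^T
\]
and define the \emph{experimental norm} by $\|G\|_p^2=|CWC^T+DD^T|$.
\end{Definition}

\begin{Definition}[Rates]
The \emph{rate} $\rho(A)$ is the infimum of all $r>0$ for which some norm
satisfies $\|A(m)x\|\le r\|x\|$ for all $m\in\M$ and all $x$. The
\emph{quadratic rate} $\rquad(A)$ is the same infimum over norms of the form
$(x^TPx)^{1/2}$, $P\succ0$.
\end{Definition}

Thus $\rho(A)\le\rquad(A)$, and $\rho(A)$ is the joint spectral radius of
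$\{A(m):m\in\M\}$ \cite{RS}. Either rate of a block triangular family is the
maximum of the corresponding rates of its diagonal blocks, since the
off-diagonal block can be made small by rescaling.

\section{Main result}
\label{sect:main}
Fix $r\in(0,1)$, let $\gamma$ be as in \eqref{eq:intro}, and define
\begin{equation}
\label{eq:Gamma}
\Gamma_n^2=\Gamma_n(\kappa,r)^2
=1+\frac{\kappa-r^2}{(1-r)^2}\sum_{j=0}^{n-1}\gamma^{2j}.
\end{equation}
Expanding the square gives
\begin{equation}
\label{eq:gammaid}
\gamma^2-1=\frac{(\kappa-1)(\kappa-r^2)}{\kappa(1-r)^2},
\end{equation}
so \eqref{eq:Gamma} agrees with \eqref{eq:intro} for $\kappa>1$. In that case
$\gamma>1$ and $\gamma^n\le\Gamma_n\le\gamma^n\sqrt{\kappa/(\kappa-1)}$. For
$\kappa=1$ we get the LTI constant $\Gamma_n^2=1+n(1+r)/(1-r)$.

\begin{Theorem}[Best constant]
\label{thm:quad}
Let $\mathcal{G}_n$ be the class of dGLSSs of dimension $n$ for which
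$\{A_\sigma\}$ is mean-square stable and $\rquad(A)\le r$.
\begin{enumerate}
\item Every $G\in\mathcal{G}_n$ satisfies
\begin{equation}
\label{eq:main}
\|G\|_{\M}\le\Gamma_n\|G\|_p .
\end{equation}
\item For every $n\ge1$, equality holds for some $G\in\mathcal{G}_n$ with scalar
input and output and $\|G\|_p>0$. Moreover, whenever $n_1+n_2=n$, the ratio
$\|G_1-G_2\|_{\M}/\|G_1-G_2\|_p$ has supremum $\Gamma_n$ over
$G_1\in\mathcal{G}_{n_1}$, $G_2\in\mathcal{G}_{n_2}$ with scalar input and
output.
\end{enumerate}
\end{Theorem}
The proof is given in Section \ref{app:quad}. It produces a quadratic storage
function, so \eqref{eq:main} is certified by the usual linear matrix inequality
for the $\ell_2$ gain.

A system can be stable under arbitrary switching without being quadratically
stable. The next theorem covers such systems.
\begin{Theorem}[Arbitrary Lyapunov norms]
\label{thm:jsr}
Let $G$ be a dGLSS of dimension $n$ for which $\{A_\sigma\}$ is mean-square
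stable and $\rho(A)\le r$. Then
\[
\|G\|_{\M}\le\Lambda^n\|G\|_p,\qquad
\Lambda=\frac{2(\sqrt\kappa+1)}{1-r}.
\]
\end{Theorem}
The proof is given in Section \ref{app:jsr}. If $\kappa\ge2$, then
$\Lambda/\gamma\le2\sqrt\kappa/(\sqrt\kappa-1)<7$. Hence the best constant
in this larger class lies between $\gamma^n$ and $(7\gamma)^n$.

\begin{Remark}
Mean-square stability alone is not enough. Take two modes with $p_2=1/10$,
and $A_1=0$, $A_2=2$, $B_1=B_2=1$, $C=\varepsilon>0$, $D=0$. Then $\|G\|_p$ is
proportional to $\varepsilon$, while $\|G\|_{\M}=\infty$.
\end{Remark}

We can now answer the question of Section \ref{sect:intro}. Hats indicate the
matrices, channels and processes of a second system.
\begin{Corollary}[Deterministic components]
\label{cor:det}
Let $\mathbf{S}$ and $\hat{\mathbf{S}}$ be sGLSSs of $(\yb,\ub,\p)$ and
$(\hat\yb,\ub,\p)$, let $\ub$ be $q$-exciting, and put $n=n_x+\hat n_x$ and
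\[
\varepsilon^2=\big|E[(\yb^d(t)-\hat\yb^d(t))(\yb^d(t)-\hat\yb^d(t))^T]\big|.
\]
Then $\varepsilon^2\le E|\yb(t)-\hat\yb(t)|^2$. If $\rquad(A)\le r$ and
$\rquad(\hat A)\le r$, then
\[
\|G-\hat G\|_{\M}\le\Gamma_n\,\varepsilon/\sqrt q .
\]
If only $\rho(A)\le r$ and $\rho(\hat A)\le r$, the same holds with $\Lambda^n$
in place of $\Gamma_n$. For unconstrained $\p$, the constant $\Gamma_n$ cannot
be decreased.
\end{Corollary}
\begin{proof}
By (P3), $\yb^d(t)-\hat\yb^d(t)$ is an orthogonal projection of
$\yb(t)-\hat\yb(t)$. This gives the first claim.

The difference $G-\hat G$ is a dGLSS of dimension $n$ with block diagonal state
matrices. So it inherits mean-square stability and the bounds on the rates.
Subtract the two series \eqref{eq:yd}. The terms of the resulting series are
uncorrelated by (P2), and the coefficients with $\sigma w\notin L$ vanish by
(P3). Therefore $\varepsilon^2\ge q\|G-\hat G\|_p^2$, and Theorems
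\ref{thm:quad} and \ref{thm:jsr} apply.

Now let $\p$ be unconstrained. Take independent scalar i.i.d.\ $N(0,1)$
processes $\ub,\vb$, independent of $\p$, and take $K_\sigma=0$, $F=1$. Then
every scalar system in $\mathcal{G}_{n_x}$ is the input channel of an sGLSS,
and we have $q=1$ and $\varepsilon=\|G-\hat G\|_p$. Optimality follows from the
second part of Theorem \ref{thm:quad}.
\end{proof}

We turn to the noise channel. Let $\mathbf{S}$ be in innovation form, and let
$\hat{\mathbf{S}}$ be a model with $\hat F=I$. The \emph{prediction error
filter} $\hat R$ of the model is the dGLSS with input $(u,y)$ and output
$y-\hat C\hat x-\hat Du$, where
\[
\begin{split}
\hat x(t+1)={}&\hat A(\mu(t))\hat x(t)+\hat B(\mu(t))u(t)\\
&+\hat K(\mu(t))\big(y(t)-\hat C\hat x(t)-\hat Du(t)\big).
\end{split}
\]
Its state matrices are $\hat A_\sigma-\hat K_\sigma\hat C$, and
$\hat R(u,y)=\hat H^{-1}(y-\hat Gu)$. Define $R$ in the same way from
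$\mathbf{S}$, and put
\begin{equation}
\label{eq:Delta}
\Delta(u,e)=\hat R(u,Gu+He)-e .
\end{equation}
Thus $\Delta$ is the difference between the true predictor and the predictor
of the model, when both are fed with data from the true system. A dGLSS with
rate below one also acts on processes defined on $\mathbb{Z}$, see Lemma
\ref{lem:two}. So we can consider the \emph{excess prediction error}
\[
J=E|\hat R(\ub,\yb)(t)|^2-E|\eb(t)|^2 .
\]

\begin{Theorem}[Innovation form]
\label{thm:innov}
Let $\p$ be unconstrained with values in $\M$. Let $\mathbf{S}$ be an sGLSS of
$(\yb,\ub,\p)$ in innovation form, with $(\ub,\eb)$ $q$-exciting, and let
$n=n_x+\hat n_x$. Assume that $\rho(A)\le r$ and
$\rho(\hat A-\hat K\hat C)\le r$, and put $c=\Lambda^n/\sqrt q$. If the two
quadratic rates are at most $r$, one may take $c=\Gamma_n/\sqrt q$ instead.
\begin{enumerate}
\item We have $\|\Delta\|_{\M}\le c\sqrt J$.
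\item Assume also that $\hat{\mathbf{S}}$ is an sGLSS of $(\hat\yb,\ub,\p)$ in
innovation form, with innovation $\hat\eb$, and that $\rho(\hat A)<1$ and
$\rho(A-KC)<1$. Put
\[
\begin{aligned}
g&=\max\{\|H^{-1}\|_{\M},\|\hat H^{-1}\|_{\M}\},\\
\hat s^2&=E|\hat\eb(t)|^2,\quad
\varepsilon^2=\sup\nolimits_tE|\yb(t)-\hat\yb(t)|^2 .
\end{aligned}
\]
Then
\[
\big\|[\,G-\hat G,\;H-\hat H\,]\big\|_{\M}
\le c\,g\,(1+c\hat s)\,\|\hat H\|_{\M}\,\varepsilon .
\]
\end{enumerate}
\end{Theorem}
The proof is given in Section \ref{app:innov}. The first part says that a good
prediction error fit remains good under every switching signal. The second part
is the approximate statement anticipated in \cite{RMPB}. It assumes no relation
between the two innovations and no minimality.

Since the constant in Theorem \ref{thm:quad} is exact, it can be used to compare
experiments. Suppose that $\M$ spans $\mathbb{R}^{n_\mu}$ and lies in a
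hyperplane $\alpha^Tm=1$. Let $\p$ be i.i.d.\ with a law $\pi$ on $\M$ such that
$M(\pi)=E[\p(t)\p(t)^T]$ is nonsingular. Replace $\p$ by $M(\pi)^{-1/2}\p$, and
transform $\M$ and the system matrices accordingly. This changes neither
outputs, gains nor rates, and the new switching process is admissible and
unconstrained, with all weights equal to one.
\begin{Corollary}[Best experiment]
\label{cor:design}
In this setting, and for $n\ge1$, the best constant in the quadratically stable
case of Corollary \ref{cor:det} is at least $\Gamma_n(n_\mu,r)$. Equality holds
if and only if $\pi$ is D-optimal, that is, $\pi$ maximizes $\det M(\pi)$ among
the laws on $\M$.
\end{Corollary}
\begin{proof}
The best constant is $\Gamma_n(\kappa,r)$ with
$\kappa=\max_{m\in\M}m^TM(\pi)^{-1}m$. By \eqref{eq:Gamma}, it is strictly
increasing in $\kappa$. The equivalence theorem of Kiefer and Wolfowitz
\cite{KW} states that $\kappa\ge n_\mu$, with equality exactly for the
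D-optimal laws.
\end{proof}

\begin{Example}
For switched systems, the best i.i.d.\ law is the uniform one. For LPV systems
with $\M=\{1\}\times[-1,1]$, scheduling by random signs gives $\kappa=2$, while
scheduling uniformly on $[-1,1]$ gives $\kappa=4$. For $r=1/2$ and $n=10$, the
best constants are about $2.6\cdot10^3$ and $3.2\cdot10^5$, respectively.
\end{Example}

The factor $\Gamma_n$ is not an artifact of fitting by mean square error.
\begin{Corollary}[Lower bound for all algorithms]
\label{cor:lower}
Let $\p$ be unconstrained, and let $\ub,\vb$ be independent scalar i.i.d.\
$N(0,1)$ processes, independent of $\p$. Let $\yb=\yb^d+\vb$, where $\yb^d$ is
given by \eqref{eq:yd} for an unknown scalar system $G\in\mathcal{G}_{n_x}$,
$n_x\ge1$. Let $\tilde G$ be any estimate computed from $\ub$, $\p$ and
$\yb(0),\ldots,\yb(N-1)$. Then for some $G\in\mathcal{G}_{n_x}$, with
probability at least $1/4$,
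\[
\|\tilde G-G\|_{\M}\ge\frac{\Gamma_{2n_x}}{3\sqrt N}.
\]
\end{Corollary}
\begin{proof}
We use Le Cam's two-point method \cite{Tsybakov}. Put
$\tau=\Gamma_{2n_x}/(3\sqrt N)$. By Theorem \ref{thm:quad} and a rescaling of
$C$ and $D$, there are $G_1,G_2\in\mathcal{G}_{n_x}$ with
$\|G_1-G_2\|_p=N^{-1/2}$ and $\|G_1-G_2\|_{\M}>2\tau$.

Given $\ub$ and $\p$, the observed outputs are independent Gaussian variables
with unit variance. So the Kullback--Leibler divergence between the two laws
$P_1,P_2$ of the data is $\frac N2\|G_1-G_2\|_p^2=\frac12$. By Pinsker's
inequality, their total variation distance is at most $\frac12$. The events
$Z_i=\{\|\tilde G-G_i\|_{\M}<\tau\}$ are disjoint. Hence
$P_1(Z_1)+P_2(Z_2)\le\frac32$, and one of the two terms is at most $\frac34$.
\end{proof}

\section{Conclusion}
For quadratically stable GLSSs we found the best constant relating the error in
an i.i.d.\ experiment to the error under arbitrary switching. It depends only
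on the dimension, the rate and $\kappa$. It is exponential in the dimension as
soon as $\kappa>1$, in contrast with the LTI case. We have not determined
whether $\Gamma_n$ remains valid when only the joint spectral radius is bounded
by $r$. We also do not claim that the bound is optimal for Markov switching, or
that the constants in Theorem \ref{thm:innov} are optimal.

\section{Appendix: Proofs of Theorems \ref{thm:quad}, \ref{thm:jsr} and
\ref{thm:innov}}
Throughout, $\nu=\sqrt\kappa$.

\subsection{Proof of Theorem \ref{thm:quad}}
\label{app:quad}
The experiment and the stability assumption provide two different norms on the
state space. In the first, the output is small but the state may expand. In the
second, the state contracts, but we know nothing about the input and output
matrices. We first construct the norm given by the experiment, and then
interpolate between the two.

\begin{Lemma}
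\label{lem:norm}
Let $G$ be a dGLSS with $\{A_\sigma\}$ mean-square stable. Without changing its
input-output maps or $\|G\|_p$, and without increasing its dimension or its
rates, we may assume that
\begin{equation}
\label{eq:normal}
\big|[A(m),B(m)]\big|\le\nu\ \ (m\in\M),\quad \big|[C,D]\big|=\|G\|_p .
\end{equation}
\end{Lemma}
\begin{proof}
The range of $W$ is spanned by the columns of the matrices $A_wB_\sigma$. It is
invariant under every $A_\sigma$ and contains the range of every $B_\sigma$.
Restrict the system to this subspace, and choose a basis in which $W=I$. Then
$\|G\|_p^2=|CC^T+DD^T|$, which is the second claim.

The identity $W=\sum_\sigma p_\sigma(A_\sigma WA_\sigma^T+B_\sigma B_\sigma^T)$
becomes $\sum_\sigma p_\sigma N_\sigma N_\sigma^T=I$, where
$N_\sigma=[A_\sigma,B_\sigma]$. For $m\in\M$ and every vector $\xi$, the
Cauchy--Schwarz inequality gives
\[
\Big|\sum_\sigma m_\sigma N_\sigma^T\xi\Big|^2
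\le\sum_\sigma\frac{m_\sigma^2}{p_\sigma}
\sum_\sigma p_\sigma|N_\sigma^T\xi|^2\le\kappa|\xi|^2 .
\]
This is the first claim.
\end{proof}

\begin{Lemma}
\label{lem:storage}
For every $n\times n$ matrix $P\succ0$ there is $V\succeq0$ with the following
property. If $|[A,B]|\le\nu$ and $A^TPA\preceq r^2P$, then for all $x,u$ and
$x_+=Ax+Bu$,
\begin{equation}
\label{eq:diss}
x_+^TVx_+-x^TVx\le-|x|^2+(\Gamma_n^2-1)|u|^2 .
\end{equation}
\end{Lemma}
\begin{proof}
Put $f(z)=z/(1+z)$ and $b=r^2/\kappa$, so that $0<b<r$. For $s>0$ define
\[
k_s(x)=\min_{x=x_0+x_1}\big(|x_0|^2+s\,x_1^TPx_1\big).
\]
Minimizing in an orthonormal eigenbasis of $P$ shows that
$k_s(x)=x^Tf(sP)x$.

For any splitting $x=x_0+x_1$ we have $x_+=(Ax_0+Bu)+Ax_1$, and therefore
\[
k_s(x_+)\le\kappa\big(|x_0|^2+|u|^2\big)+sr^2x_1^TPx_1 .
\]
Minimizing over the splitting gives
$k_s(x_+)\le\kappa k_{bs}(x)+\kappa|u|^2$. In other words,
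\begin{equation}
\label{eq:kstep}
k_s(x_+)-k_s(x)\le-x^Th(sP)x+\kappa|u|^2,
\end{equation}
where
\[
h(z)=f(z)-\kappa f(bz)=f(z)\Big(1-r^2\frac{1+z}{1+bz}\Big).
\]

Put $z_0=(1-r)/(r-b)$ and $\delta=(1-r)^2/(1-b)$. The function $(1+z)/(1+bz)$ is
increasing and equals $1/r$ at $z_0$. Moreover, $f(z_0)=(1-r)/(1-b)$ and
$f(bz)\le f(z)\le1$. Consequently,
\begin{equation}
\label{eq:h}
\begin{gathered}
h(z_0)=\delta,\qquad h\ge0\ \text{ on }[0,z_0],\\
h\ge1-\kappa\ \text{ on }[0,\infty).
\end{gathered}
\end{equation}

Let $\lambda_1\le\cdots\le\lambda_n$ be the eigenvalues of $P$. We use one scale
for each eigenvalue:
\[
s_j=\frac{z_0}{\lambda_j},\quad c_j=\frac{\gamma^{2(j-1)}}{\delta},\quad
V=\sum_{j=1}^nc_jf(s_jP).
\]
Fix $i$. Then $s_i\lambda_i=z_0$, and $s_j\lambda_i\le z_0$ for $j>i$. By
\eqref{eq:gammaid}, $(\kappa-1)/\delta=\gamma^2-1$. So \eqref{eq:h} gives
\[
\begin{split}
\sum_{j=1}^nc_jh(s_j\lambda_i)&\ge\delta c_i-(\kappa-1)\sum_{j<i}c_j\\
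&=\gamma^{2(i-1)}-(\gamma^2-1)\sum_{j<i}\gamma^{2(j-1)}=1 .
\end{split}
\]
Hence $\sum_jc_jh(s_jP)\succeq I$. Also $\kappa\sum_jc_j=\Gamma_n^2-1$, by
\eqref{eq:Gamma} and $\kappa/\delta=(\kappa-r^2)/(1-r)^2$. Multiplying
\eqref{eq:kstep} for $s=s_j$ by $c_j$ and summing over $j$ yields
\eqref{eq:diss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quad}]
\emph{Part 1.} Since $\Gamma_n$ increases with $n$, we may assume
\eqref{eq:normal}. Since $\Gamma_n$ is continuous in $r$, we may increase $r$
slightly and assume that $A(m)^TPA(m)\preceq r^2P$ on $\M$ for some $P\succ0$.
Then \eqref{eq:diss} holds at every step of every trajectory, with the same $V$.
Summing over time gives $\|x\|_{\ell_2}^2\le(\Gamma_n^2-1)\|u\|_{\ell_2}^2$. By
\eqref{eq:normal},
\begin{equation}
\label{eq:output}
\|y\|_{\ell_2}^2\le\|G\|_p^2\big(\|x\|_{\ell_2}^2+\|u\|_{\ell_2}^2\big),
\end{equation}
and \eqref{eq:main} follows.

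\emph{Part 2.} We first embed LTI systems. Let $m^*\in\M$ attain $\kappa$, and
put $\theta_\sigma=m^*_\sigma/(\nu p_\sigma)$. Then
$\sum_\sigma p_\sigma\theta_\sigma^2=1$. For $m\in\M$ we have
$|\theta^Tm|\le\nu$ by Cauchy--Schwarz, and $\theta^Tm^*=\nu$.

Put $a=r/\nu$, and consider a scalar function
\[
\Psi(z)=D+zC(I-zA_0)^{-1}B_0,
\]
where $A_0$ is $n\times n$ with spectral radius at most $a$. Let
$G_\Psi=(\{\theta_\sigma A_0,\theta_\sigma B_0\},C,D)$. For this system,
$\sum_\sigma p_\sigma A_\sigma\otimes A_\sigma=A_0\otimes A_0$ and
$A(m)=(\theta^Tm)A_0$. Since $\nu A_0$ has spectral radius at most $r$, it
follows that $G_\Psi\in\mathcal{G}_n$. Moreover,
\[
\|G_\Psi\|_p^2=D^2+\sum_{k\ge0}(CA_0^kB_0)^2=\|\Psi\|_{H^2}^2,
\]
where $H^2$ is the Hardy space of the unit disc. For the constant signal
$\mu=m^*$, the system is a stable LTI system with transfer function
$\Psi(\nu z)$ in the delay variable $z$. Its gain is at least the modulus of
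this function at $z=1$, so $\|G_\Psi\|_{\M}\ge|\Psi(\nu)|$.

The function $\psi_0=1$ and the shifted Laguerre functions
\[
\psi_j(z)=\frac{\sqrt{1-a^2}\,z}{1-az}\Big(\frac{z-a}{1-az}\Big)^{j-1},
\quad j\ge1,
\]
are orthonormal in $H^2$. Take $\Psi=\sum_{j=0}^n\psi_j(\nu)\psi_j$. This
function equals $Q(z)/(1-az)^n$ for a real polynomial $Q$ of degree at most
$n$, so it has a realization of the form above. Since $a\nu=r$ and
$(\nu-a)/(1-r)=\gamma$,
\[
\|\Psi\|_{H^2}^2=\Psi(\nu)=\sum_{j=0}^n\psi_j(\nu)^2=\Gamma_n^2 .
\]
Thus $\|G_\Psi\|_p=\Gamma_n$ and $\|G_\Psi\|_{\M}\ge\Gamma_n^2$, and equality
holds in \eqref{eq:main}.

For the last claim, note that $G_1-G_2\in\mathcal{G}_n$, so the ratio is at most
$\Gamma_n$. Take distinct $a_1,\ldots,a_n\in(0,a)$ and put
$\tilde\Psi(z)=Q(z)/\prod_j(1-a_jz)$. By partial fractions,
$\tilde\Psi=\Psi_1-\Psi_2$, where $\Psi_i$ has a realization of dimension $n_i$
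with eigenvalues among the $a_j$. Then $G_{\Psi_i}\in\mathcal{G}_{n_i}$, and
$G_{\Psi_1}-G_{\Psi_2}$ is a system of the form $G_{\tilde\Psi}$. As all $a_j$
tend to $a$, the function $\tilde\Psi$ tends to $\Psi$ uniformly on
$|z|\le\nu$. Hence $|\tilde\Psi(\nu)|/\|\tilde\Psi\|_{H^2}\to\Gamma_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:jsr}}
\label{app:jsr}
The contracting norm now has no eigenvalues from which to choose the scales.
Instead, we choose them greedily and show that more than $n$ scales would give
more than $n$ linearly independent vectors.

\begin{Lemma}
\label{lem:peak}
Let $\|\cdot\|$ be a norm on $\mathbb{R}^n$. Let $T(t)$ be matrices with
$|T(t)|\le\nu$ and $\|T(t)x\|\le r\|x\|$ for all $x$. If $x(0)=0$ and
\[
x(t+1)=T(t)x(t)+\omega(t),\qquad|\omega(t)|\le\nu,
\]
then $|x(t)|\le\Lambda^n-1$ for all $t$.
\end{Lemma}
\begin{proof}
\emph{An invariant set.} Let $U$ and $U'$ be the closed unit balls of $|\cdot|$
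and $\|\cdot\|$. For $j\ge0$ and $\beta\ge0$ define the compact convex sets
\[
\Omega_j(\beta)=(\Lambda^j-1)U+\beta U',\quad
\Omega_j^+(\beta)=\nu\Lambda^jU+r\beta U'.
\]
One step of the recursion maps $\Omega_j(\beta)$ into $\Omega_j^+(\beta)$.

Put $\beta_0=\max_{|x|=\nu}\|x\|/(1-r)$. Then
$\Omega_0^+(\beta_0)\subseteq\Omega_0(\beta_0)$. For $j=1,\ldots,n$, let
$\beta_j$ be the least $\beta\ge0$ such that
\begin{equation}
\label{eq:incl}
\Omega^+_{j-1}(\beta_{j-1})\cap\Omega_j^+(\beta)\subseteq\Omega_j(\beta).
\end{equation}
The value $\beta=r\beta_{j-1}$ satisfies \eqref{eq:incl}, because
$\nu\Lambda^{j-1}\le\Lambda^j-1$. The infimum of the valid values is valid too,
since $\Omega_j^+(\beta)$ increases with $\beta$ and
$\Omega_j(\beta)=\bigcap_{\beta'>\beta}\Omega_j(\beta')$. So $\beta_j$ exists,
and $\beta_j\le\beta_{j-1}$.

By construction, $\bigcap_{j=0}^n\Omega_j(\beta_j)$ contains $0$ and is invariant
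under the recursion. It therefore suffices to show that $\beta_n=0$. Suppose
instead that $\beta_n>0$, so that all $\beta_j$ are positive.

\emph{One vector for each scale.} Let $\|\cdot\|_*$ be the dual norm of
$\|\cdot\|$, and fix $j\ge1$. For each $\beta\in[0,\beta_j)$, some point of the
left side of \eqref{eq:incl} is separated from $\Omega_j(\beta)$ by a
hyperplane. Let $\beta\uparrow\beta_j$ and pass to a convergent subsequence. We
obtain $x\in\Omega^+_{j-1}(\beta_{j-1})\cap\Omega_j^+(\beta_j)$ and $\phi_j$
with $|\phi_j|=1$ and
\[
\phi_j^Tx\ge\Lambda^j-1+\beta_j\|\phi_j\|_* .
\]
Write $x=x_0+x_1=x_0'+x_1'$, where
\[
\begin{aligned}
|x_0|&\le\nu\Lambda^{j-1},&\|x_1\|&\le r\beta_{j-1},\\
|x_0'|&\le\nu\Lambda^{j},&\|x_1'\|&\le r\beta_{j}.
\end{aligned}
\]
Put $\xi_j=x_0'-x_0=x_1-x_1'=x-x_0-x_1'$. These three expressions give,
respectively,
\begin{align}
|\xi_j|&\le\nu(\Lambda+1)\Lambda^{j-1},\label{eq:xi1}\\
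\|\xi_j\|&\le2r\beta_{j-1},\label{eq:xi2}\\
\phi_j^T\xi_j&\ge(\Lambda-\nu-1)\Lambda^{j-1}
+(1-r)\beta_j\|\phi_j\|_*.\label{eq:xi3}
\end{align}

For $j=0$, choose $\xi_0$ with $|\xi_0|=\nu$ and $\|\xi_0\|=(1-r)\beta_0$. Then
\eqref{eq:xi1} holds for $j=0$ as well. Choose $\phi_0\ne0$ with
\begin{equation}
\label{eq:xi0}
\phi_0^T\xi_0=(1-r)\beta_0\|\phi_0\|_* .
\end{equation}

\emph{Linear independence.} Put $\eta=(1-r)/(1+r)$. Then
$\eta(\Lambda-\nu-1)=\nu+1$ and $\eta\Lambda>1$. Hence
\[
(\Lambda-\nu-1)(\eta\Lambda-1)=\nu(\Lambda+1)+1 .
\]
For $j\ge1$, this identity and \eqref{eq:xi1} give
\[
\sum_{i<j}\eta^{i-j}|\phi_j^T\xi_i|
\le\frac{\nu(\Lambda+1)\Lambda^{j-1}}{\eta\Lambda-1}
\le(\Lambda-\nu-1)\Lambda^{j-1}.
\]
For $j\ge0$ and $i>j$, \eqref{eq:xi2} gives $\|\xi_i\|\le2r\beta_j$. Since the
following sum is finite and $\beta_j>0$,
\[
\sum_{j<i\le n}\eta^{i-j}|\phi_j^T\xi_i|
<\frac{2r\eta}{1-\eta}\beta_j\|\phi_j\|_*=(1-r)\beta_j\|\phi_j\|_* .
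\]
Compare these bounds with \eqref{eq:xi3} and \eqref{eq:xi0}. The
$(n+1)\times(n+1)$ matrix with $(j,i)$ entry $\eta^{i-j}\phi_j^T\xi_i$ is
strictly diagonally dominant, and so it is nonsingular. But its rank is at most
$n$, because $\xi_0,\ldots,\xi_n\in\mathbb{R}^n$. This contradiction shows that
$\beta_n=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jsr}]
As before, we may assume \eqref{eq:normal}. By continuity in $r$, we may also
assume that $\|A(m)x\|\le r\|x\|$ on $\M$ for some norm. Fix a switching signal
and a horizon $N$. Let $\Phi$ be the matrix which maps
$(\omega(0),\ldots,\omega(N-1))$ to $(x(1),\ldots,x(N))$ in the recursion of
Lemma \ref{lem:peak}, with $T(t)=A(\mu(t))$. Let $\|\cdot\|_\infty$ be the
operator norm induced by $\max_t|\cdot|$. The lemma gives
$\|\Phi\|_\infty\le(\Lambda^n-1)/\nu$.

After reversing time, $\Phi^T$ is a matrix of the same kind, built from the
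transposes $A(m)^T$. These satisfy the assumptions of the lemma with the dual
norm, so $\|\Phi^T\|_\infty$ obeys the same bound. The spectral radius of
$\Phi^T\Phi$ is at most any of its operator norms. Therefore
\[
|\Phi|^2\le\|\Phi^T\|_\infty\|\Phi\|_\infty\le(\Lambda^n-1)^2/\nu^2 .
\]
Apply this to $\omega(t)=B(\mu(t))u(t)$, for which $|\omega(t)|\le\nu|u(t)|$,
and let $N\to\infty$. We get
$\|x\|_{\ell_2}\le(\Lambda^n-1)\|u\|_{\ell_2}$. The theorem follows from
\eqref{eq:output}, since $1+(\Lambda^n-1)^2\le\Lambda^{2n}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:innov}}
\label{app:innov}
For a process $\sB$ with $\sup_tE|\sB(t)|^2<\infty$, put
\[
\pow{\sB}^2=\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}E|\sB(t)|^2 .
\]

\begin{Lemma}
\label{lem:two}
Let $\p$ be unconstrained with values in $\M$, and let $G$ be a dGLSS with
$\rho(A)<1$. Then $\{A_\sigma\}$ is mean-square stable. For $\sB$ as above, the
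state recursion driven by $\sB$ and $\p$ has exactly one solution on
$\mathbb{Z}$ with bounded second moments. Its output $G\sB$ is the series
\eqref{eq:yd} with $\sB$ in place of $\ub$, summed by word length, and
\begin{equation}
\label{eq:pow}
\pow{G\sB}\le\|G\|_{\M}\pow{\sB}.
\end{equation}
\end{Lemma}
\begin{proof}
The products $\Pi_k=A(\p(t-1))\cdots A(\p(t-k))$ decay exponentially in $k$,
uniformly over time and sample paths. By \eqref{eq:uncon},
$E[\Pi_k\Pi_k^T]=\sum_{|w|=k}p_wA_wA_w^T$, which gives mean-square stability.

Iterating the recursion backwards gives existence, uniqueness and the series,
which converges absolutely in mean square. For $t\ge0$, the output is the
response from zero initial state plus the free response from the state at time
$0$. The first part obeys the gain bound on every sample path and every
interval $[0,N-1]$. The second part has finite expected total energy. This
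proves \eqref{eq:pow}.
\end{proof}
Because the series converge absolutely, identities between sums and
compositions of dGLSSs with rates below one remain valid when the systems act
on such processes. In particular, (P3) gives $\yb=G\ub+H\eb$.

\begin{proof}[Proof of Theorem \ref{thm:innov}]
\emph{Part 1.} The system $\Delta$ in \eqref{eq:Delta} is a dGLSS with state
$(x,\hat x)$, state matrices
\[
\begin{bmatrix}A_\sigma&0\\
\hat K_\sigma C&\hat A_\sigma-\hat K_\sigma\hat C\end{bmatrix},
\]
and output $Cx-\hat C\hat x+(D-\hat D)u$. It has dimension $n$ and inherits the
assumed bound on the rate or on the quadratic rate. By Lemma \ref{lem:two}, it
is mean-square stable.

Put $\db=\Delta(\ub,\eb)$, so that $\hat R(\ub,\yb)=\eb+\db$. There is no direct
feedthrough from $\eb$ to $\db$. By Lemma \ref{lem:two}, (P2) and (P3), the
vector $\db(t)$ is therefore uncorrelated with $\eb(t)$, and $E|\db(t)|^2$ does
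not depend on $t$. Hence $J=E|\db(t)|^2$. The terms of the series for $\db(t)$
are uncorrelated and $(\ub,\eb)$ is $q$-exciting, so $J\ge q\|\Delta\|_p^2$.
Theorems \ref{thm:quad} and \ref{thm:jsr} now give
$\|\Delta\|_{\M}\le c\sqrt J$.

\emph{Part 2.} All the dGLSSs below have rates less than one. From
\eqref{eq:Delta} and $\hat R(u,y)=\hat H^{-1}(y-\hat Gu)$ we obtain
\begin{gather}
[\,G-\hat G,\;H-\hat H\,]=\hat H\Delta,\label{eq:id1}\\
(\hat H^{-1}-H^{-1})y=\Delta(0,H^{-1}y).\label{eq:id2}
\end{gather}

Put $\sB=\yb-\hat\yb$, so that $\pow{\sB}\le\varepsilon$. We have
$R(\ub,\yb)=\eb$ and $\hat R(\ub,\hat\yb)=\hat\eb$. Thus
\[
\db=(\hat R-R)(\ub,\yb),\qquad\eb+\db=\hat\eb+\hat H^{-1}\sB .
\]
Let $\hat\db=(\hat R-R)(\ub,\hat\yb)$. The direct feedthrough from $\hat\yb$
cancels in $\hat R-R$. So the entries of $\hat\db(t)$ lie in the closed span of
the entries of $\ub(t)$, $\z_w^{\ub}(t)$ and $\z_w^{\hat\yb}(t)$. By (P4),
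$\hat\db(t)$ is uncorrelated with $\hat\eb(t)$. Consequently, for every $t$,
\[
\begin{split}
J&=E\big[\db(t)^T(\eb(t)+\db(t))\big]\\
&=E\big[(\db-\hat\db)(t)^T\hat\eb(t)\big]
+E\big[\db(t)^T(\hat H^{-1}\sB)(t)\big].
\end{split}
\]
By \eqref{eq:id2}, $\db-\hat\db=\Delta(0,H^{-1}\sB)$. Average over $t$, and use
the Cauchy--Schwarz inequality, \eqref{eq:pow} and Part 1. This gives
\[
J\le\|\Delta\|_{\M}\,g\varepsilon\hat s+\sqrt J\,g\varepsilon
\le\sqrt J\,g\varepsilon(1+c\hat s).
\]
Hence $\sqrt J\le g(1+c\hat s)\varepsilon$. Combining this with Part 1 and
\eqref{eq:id1} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{APM}
Z.~Alkhoury, M.~Petreczky, and G.~Merc\`ere.
Comparing global input-output behavior of frozen-equivalent LPV state-space
models. arXiv:1703.03679, 2017.

\bibitem{BZ}
A.~Baranov and R.~Zarouf.
A model space approach to some classical inequalities for rational functions.
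arXiv:1310.1182, 2013.

\bibitem{BL}
J.~Bergh and J.~L\"ofstr\"om.
\emph{Interpolation Spaces: An Introduction}. Springer, 1976.

\bibitem{Bochi}
J.~Bochi. Inequalities for numerical invariants of sets of matrices.
\emph{Linear Algebra Appl.}, 368:71--81, 2003.

\bibitem{Breuillard}
E.~Breuillard. On the joint spectral radius. arXiv:2103.09089, 2021.

\bibitem{DAG}
F.~De Bruyne, B.~D.~O. Anderson, and M.~Gevers.
Relating $H_2$ and $H_\infty$ norm bounds for finite-dimensional systems.
\emph{Systems \& Control Letters}, 24, 1995.

\bibitem{Donoghue}
W.~F. Donoghue. The interpolation of quadratic norms.
\emph{Acta Math.}, 118:251--270, 1967.

\bibitem{IAAG}
T.~Ivanov, B.~D.~O. Anderson, P.-A. Absil, and M.~Gevers.
Using $H_2$ norm to bound $H_\infty$ norm from above on real rational modules.
In \emph{Proc. European Control Conference}, 2009.

\bibitem{KW}
J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems.
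\emph{Canad. J. Math.}, 12:363--366, 1960.

\bibitem{PV}
M.~Petreczky and R.~Vidal.
Realization theory for a class of stochastic bilinear systems.
\emph{IEEE Trans. Automat. Control}, 63(1), 2018.

\bibitem{RPD}
D.~R\'acz, M.~Petreczky, and B.~Dar\'oczy.
A finite-sample bound for identifying partially observed linear switched
systems from a single trajectory. arXiv:2503.13766, 2025.

\bibitem{Redmann}
M.~Redmann. Bilinear systems -- a new link to $\mathcal{H}_2$-norms, relations
to stochastic systems and further properties. arXiv:1910.14427, 2019.

\bibitem{RS}
G.-C. Rota and G.~Strang. A note on the joint spectral radius.
\emph{Indag. Math.}, 22:379--381, 1960.

\bibitem{RMPB2}
E.~Rouphael, M.~Mejari, M.~Petreczky, and L.~Belkoura.
Minimal covariance realization and system identification algorithm for a class
of stochastic linear switched systems with i.i.d.\ switching.
arXiv:2403.14259, 2024.

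\bibitem{RMPB}
E.~Rouphael, M.~Mejari, M.~Petreczky, and L.~Belkoura.
Towards stochastic realization theory for Generalized Linear Switched Systems
with inputs: decomposition into stochastic and deterministic components and
existence and uniqueness of innovation form. arXiv:2403.11012, 2024.

\bibitem{TP}
A.~Tsiamis and G.~J. Pappas. Linear systems can be hard to learn.
In \emph{Proc. IEEE Conference on Decision and Control}, 2021.

\bibitem{Tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem{Walsh}
J.~L. Walsh. \emph{Interpolation and Approximation by Rational Functions in the
Complex Domain}. American Mathematical Society, 1935.
\end{thebibliography}

\end{document}
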